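\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Bcm}{B_{\mathrm{cm}}}
\newcommand{\Bconc}{B_{\mathrm{conc}}}
\newcommand{\Bnew}{B_{\mathrm{new}}}
\newcommand{\Bsharp}{B_{\mathrm{sharp}}}

\begin{document}

\title{When Can Cyclic Monotonicity Be Improved?\\ Concave Moment Inequalities for Panel Multinomial Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Shum, and Song used cyclic monotonicity to obtain moment inequalities for multinomial choice with fixed effects. Their inequalities are linear in the coefficients, so estimation reduces to convex optimization. This paper determines when more can be learned from any conditional moment inequality that is concave in the coefficient vector and valid at all of its values. The model has $d\ge2$ regressors, $K+1\ge3$ options, $T$ periods, and time-homogeneous errors with unrestricted serial dependence. If $T=2$, no such inequality shrinks the identified set. The same is true if the regressors have a joint density and $d\ge(T-1)(K+2)/K$. This threshold is exact. We derive new linear inequalities and, for every $(d,K,T)$ below the threshold, construct a logit population with bounded, continuous regressors in which they point identify the coefficients, while cycles of all lengths leave almost a hemisphere.
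\end{abstract}

\section{Introduction}
An agent $i$ picks one of the options $k=0,\dots,K$ in each period $t=1,\dots,T$. Her choice is
\begin{equation}\label{eq:model}
Y_{it}=\arg\max_{k}\ \{\beta'X_{it}^k+A_i^k+\epsilon_{it}^k\}.
\end{equation}
Here $X_{it}^k\in\R^d$ is observed, the fixed effect $A_i^k$ may depend on the regressors in any way, and the shock $\epsilon_{it}^k$ has an unknown distribution. All three are zero for $k=0$, and $\|\beta\|=1$. Throughout, $d\ge2$, $K\ge2$, and $T\ge2$.

Shi, Shum, and Song (2016, 2018; henceforth SSS) showed that each cycle of time periods yields a conditional moment inequality free of the fixed effects. Much of the appeal of these \emph{cyclic monotonicity} inequalities lies in their linearity in $\beta$: they define a convex cone and lead to a convex sample criterion. Any other moment inequality that is linear, or merely concave, in $\beta$ could be added without losing either property.

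In this paper, we find out when there are such inequalities to add. We allow every moment function of the regressors and the whole choice history that is concave in the coefficient vector on $\R^d$ and valid at each of its values. The errors are time homogeneous, with unrestricted serial dependence. The answer turns on the condition
\begin{equation}\label{eq:threshold}
d\ \ge\ \frac{K+2}{K}\,(T-1).
\end{equation}
With three options it reads $d\ge2(T-1)$. With $K\ge2(T-1)$ it reads $d\ge T$.

Our first result is a lower bound on the identified set. If \eqref{eq:threshold} holds and the regressors have a joint density, then all concave moment inequalities together identify exactly the same set as cyclic monotonicity. For $T=2$ this holds with no condition on the regressors. The bound can be severe: the set may be almost a hemisphere even though the model point identifies $\beta$.

Our second result is that the threshold cannot be lowered. We derive an explicit family of new linear inequalities. Whenever \eqref{eq:threshold} fails, there is a logit population with bounded, continuous regressors in which these inequalities shrink the identified set from almost a hemisphere to a point. We also compute, for almost every value of the regressors, the exact number of linearly independent linear moment inequalities. Both regimes occur in SSS (2016). Their simulations have $T=2$, while their application has three regressors and ten or fifteen periods.

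The closest earlier work concerns sharp identification. Pakes and Porter (2024) extend Manski's (1987) binary choice inequalities to multinomial choice and prove sharpness for two periods. It follows from their work that cyclic monotonicity is not sharp in general. Mbakop (2023) gives an algorithm that generates sharp inequalities for any finite $T$, and Gao and Wang (2024) allow endogenous regressors. These inequalities depend on $\beta$ through rankings of index differences, as do the criteria of Khan, Ouyang, and Tamer (2021) and Gao and Li (2020), and they are not concave in $\beta$. A sharp characterization describes the possible choice probabilities one parameter value at a time. Concavity ties all parameter values together, so it poses a different problem. We are not aware of an earlier classification of the concave inequalities of this model, or of linear ones that identify more than cyclic monotonicity.

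The question parallels the search for moment \emph{equalities} in parametric panel models; see Bonhomme (2012), Honor\'e and Weidner (2025), and Dano, Honor\'e, and Weidner (2026). Our tools come instead from rigidity theory. We show that the linear inequalities are governed by a generalization of the parallel redrawings of a complete graph (Whiteley (1996)), whose vertices here are the options. To count these, we use Whiteley's (1988) device of assigning coordinate vectors to forests, together with sparse multigraphs. The arithmetic of \eqref{eq:threshold} is that of Szeg\H{o}'s bound on the size of tight multigraphs (Lee and Streinu (2008, Lemma 1)).

Section 2 defines the class of inequalities and reduces it to linear ones. Section 3 derives the new inequalities and states the main theorems. Section 4 adds the new inequalities to a convex estimator, and Section 5 concludes. Proofs not given in the text are in the Appendix.

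\section{Cyclic Monotonicity and Concave Moment Inequalities}
We drop the index $i$ and write $X=(X_t^k)\in\R^{dKT}$ and $Y=(Y_1,\dots,Y_T)$. We maintain the usual time homogeneity condition.

\begin{assumption}\label{ass:error}
Given $(X,A)$, the vectors $\epsilon_t=(\epsilon_t^1,\dots,\epsilon_t^K)$, $t=1,\dots,T$, have the same distribution, and it is absolutely continuous on $\R^K$.
\end{assumption}

Put $\xi_t=A+\epsilon_t$, with $\xi_t^0=0$. Call a joint law of $(\xi_1,\dots,\xi_T)$ \emph{admissible} if its $T$ marginals are equal and absolutely continuous. The admissible laws are exactly the conditional laws given $X=x$ that Assumption \ref{ass:error} permits. Ties have probability zero under each of them.

\begin{definition}[Valid Moment Function]\label{def:valid}
A function $m:\{0,\dots,K\}^T\times\R^d\to\R$ is valid at $x$ if $E[m(Y,b)]\ge0$ whenever $Y$ is generated by \eqref{eq:model} at $X=x$ from a coefficient $b\in\R^d$ and an admissible law. It is concave if $m(y,\cdot)$ is concave for every $y$.
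\end{definition}

The function may depend on $x$ in any way. The coefficient is left unnormalized because its scale has no content: multiplying $b$ and $\xi$ by the same positive number does not change $Y$. Let $V(x)$ be the cone of functions $g:\{0,\dots,K\}^T\to\R^d$ such that $g(y)'b$ is valid at $x$.

For a cycle $c=(t_1,\dots,t_M)$ of $M\ge2$ distinct periods, with $t_{M+1}=t_1$, and an array $p=(p_t^k)$, define
\begin{equation}
g_c(x,p)=\sum_{j=1}^M\sum_{k=1}^K p_{t_j}^k\,(x_{t_j}^k-x_{t_{j+1}}^k),
\qquad S(x,p)=\sum_{s<t}g_{(s,t)}(x,p).
\end{equation}
Both are linear in $p$ and are unchanged when a common vector is added to $p_1,\dots,p_T$. We identify a history $y$ with the array $(1\{y_t=k\})$, and write $p_t^k(x)=\Pr(Y_t=k\mid X=x)$. The inequalities of SSS, conditional on the regressors of all periods, are
\begin{equation}\label{eq:cm}
g_c(x,p(x))'b\ge0\quad\text{for every cycle } c.
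\end{equation}
Let $C(x)$ be the convex cone generated by the functions $y\mapsto g_c(x,y)$. The result of SSS, which we recover in Section \ref{sec:new}, is that $C(x)\subseteq V(x)$.

We compare three sets of unit vectors $b$. The set $\Bcm$ contains those that satisfy \eqref{eq:cm} for almost every value $x$ of $X$. The set $\Bconc$ contains those such that, for almost every value $x$ of $X$, $E[m(Y,b)\mid X=x]\ge0$ for all concave $m$ valid at $x$. The set $\Bsharp$ contains those that can generate the distribution of $(X,Y)$ under Assumption \ref{ass:error}. Thus
\[
\beta\in\Bsharp\subseteq\Bconc\subseteq\Bcm .
\]

Our first lemma shows that nothing is gained from curvature in $b$, or from the joint distribution of choices across periods.

\begin{lemma}[Reduction to Linear Inequalities]\label{lem:linear}
\textup{(a)} If $m$ is concave and valid at $x$, then $m(y,b)=m_0(y)+g(y)'b$, where $g\in V(x)$ and $E[m_0(Y)]\ge0$ under every law of $Y$ that the model generates at $x$.

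\textup{(b)} Every $g\in V(x)$ has a unique representation
\begin{equation}\label{eq:additive}
g(y)=\sum_{t=1}^T f_t^{y_t},\qquad f_t^k\in\R^d,\quad f_t^0=0,\quad \sum_{t=1}^T f_t^k=0 .
\end{equation}
\end{lemma}

By part (a), $\Bconc$ is determined by the cones $V(x)$. It remains to compare $V(x)$ with $C(x)$.

\section{Identification from Concave Moment Inequalities}

\subsection{New Identifying Inequalities}\label{sec:new}
Fix $x$. Let $W(x)$ be the linear space of pairs $(f,\alpha)$, where $f=(f^0,\dots,f^K)$ with $f^k\in\R^d$ and $f^0=0$, and $\alpha=(\alpha_u^{kl})$ is an array of scalars, such that
\begin{equation}\label{eq:redraw}
f^k-f^l=\sum_{u=1}^T\alpha_u^{kl}(x_u^k-x_u^l)
\quad\text{and}\quad\sum_{u=1}^T\alpha_u^{kl}=0
\qquad\text{for all } 0\le k<l\le K .
\end{equation}
We call such an $f$ a \emph{redrawing} of $x$, and write $F(x)$ for the space of redrawings. In a redrawing, the contrast between any two options is a difference over time of the corresponding regressor contrasts. The differencing weights may vary with the pair of options. A redrawing is \emph{trivial} if common weights suffice, that is, if $f^k=\sum_u\alpha_ux_u^k$ for all $k$, with $\sum_u\alpha_u=0$.

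Each redrawing gives an inequality. To see this, fix a coefficient $b$ and give the agent the same shock $\xi$ in every period. Let $y_u$ be her choice in period $u$ and $U_u$ her maximized utility. Her regret from option $k$ in period $u$ is $R_u^k=U_u-b'x_u^k-\xi^k\ge0$. Because $R_u^{y_t}=b'(x_t^{y_t}-x_u^{y_t})+U_u-U_t$, we have
\begin{equation}\label{eq:regret}
g_c(x,y)'b=\sum_{j=1}^M R_{t_{j+1}}^{y_{t_j}}\ge0,
\qquad S(x,y)'b=\sum_{t=1}^T\sum_{u=1}^T R_u^{y_t}.
\end{equation}
Now take $(f,\alpha)\in W(x)$ and two periods $s,t$ with $\{y_s,y_t\}=\{k,l\}$, $k<l$. We have $b'(x_u^k-x_u^l)=R_u^l-R_u^k+\xi^l-\xi^k$, and the weights $\alpha_u^{kl}$ sum to zero. Hence
\[
|b'(f^{y_s}-f^{y_t})|=\Big|\sum_u\alpha_u^{kl}(R_u^l-R_u^k)\Big|
\le\|\alpha\|_\infty\sum_u(R_u^{y_s}+R_u^{y_t})\le\|\alpha\|_\infty\,S(x,y)'b .
\]
The outer inequality also holds when $y_s=y_t$. Finally, draw $\xi$ from the common marginal of an admissible law. Then $y_t$ has the same distribution as $Y_t$ for each $t$. Taking expectations in \eqref{eq:regret} gives $C(x)\subseteq V(x)$. Taking expectations in the last display proves the following lemma.

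\begin{lemma}\label{lem:new}
For all $(f,\alpha)\in W(x)$ and all $s\ne t$, the function $y\mapsto\|\alpha\|_\infty S(x,y)-(f^{y_s}-f^{y_t})$ belongs to $V(x)$. In particular, under Assumption \textup{\ref{ass:error}}, $b=\beta$ satisfies
\begin{equation}\label{eq:new}
\Big|\sum_{k=1}^K\big(p_s^k(x)-p_t^k(x)\big)\,b'f^k\Big|\ \le\ \|\alpha\|_\infty\,S(x,p(x))'b .
\end{equation}
\end{lemma}

Cyclic monotonicity says that the total slack $S'b$ of the length-2 cycles is nonnegative. Inequality \eqref{eq:new} says that it must also be large enough to account for the observed substitution between options. Let $\Bnew$ be the set of unit vectors that satisfy \eqref{eq:cm} and all the inequalities \eqref{eq:new} for almost every value of $X$. Then $\Bconc\subseteq\Bnew\subseteq\Bcm$.

\medskip
\noindent\textbf{Example 1 (Three Periods).} Let $d=K=2$, $T=3$, $\beta=(1,0)'$, and $A=0$. Let the errors be standard logit: $\epsilon_t^k=u_t^k-u_t^0$, with the $u_t^k$ i.i.d.\ type-I extreme value and independent of $X$. With $\tau$ uniform on $(0,1)$, set
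\[
X_1^1=X_1^2=(\tau,0)',\qquad X_2^1=X_2^2=0,\qquad X_3^1=-X_3^2=(0,1)'.
\]
All choice probabilities in periods 2 and 3 equal $1/3$, and $p_1^1=p_1^2=1/3+\delta$ with $\delta=\delta(\tau)>0$. Every cycle through period 1 has $g_c=(2\delta\tau,0)'$, and the remaining cycle has $g_c=0$. So $\Bcm$ is the half-circle $\{b_1\ge0\}$. Now take $f^1=f^2=(0,1)'$, with $\alpha^{01}=-\alpha^{02}=(0,-1,1)$ and $\alpha^{12}=0$. Inequality \eqref{eq:new} for periods 1 and 2 becomes $|b_2|\le2\tau b_1$. Since $\tau$ can be arbitrarily small, $\Bnew=\{\beta\}$.

\subsection{When Cycles Generate All Linear Inequalities}
Write $r=T-1$. Let $Z^k$ be the $d\times r$ matrix with columns $x_t^k-x_T^k$, $t=1,\dots,r$, so that $Z^0=0$. Then $f\in F(x)$ means that $f^k-f^l\in\col(Z^k-Z^l)$ for all $k,l$, where $\col$ denotes the column space. The trivial redrawings are $f^k=Z^k\lambda$, $\lambda\in\R^r$. Call $x$ \emph{regular} if $Z^k-Z^l$ has rank $\min(d,r)$ for all $k\ne l$.

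\begin{theorem}\label{thm:iff}
Let $d\ge r$ and let $x$ be regular. Then $V(x)=C(x)$ if and only if every redrawing of $x$ is trivial.
\end{theorem}

This is a rank condition on the regressors alone. It can be checked at each observation, whether the regressors are discrete or continuous.

\subsection{Primitive Conditions}
For almost every $x$, the condition in Theorem \ref{thm:iff} depends only on $(d,K,T)$. Define
\begin{equation}\label{eq:D}
D=\begin{cases}
Kd & \text{if } d\le r,\\[2pt]
r+\dfrac{K-1}{2}\,\max\{0,\ (K+2)r-Kd\} & \text{if } d>r.
\end{cases}
\end{equation}

\begin{theorem}[{\bfseries Number of Linear Inequalities}]\label{thm:count}
Lebesgue-almost every $x$ is regular and has $\dim F(x)=D$. At each such $x$, the linear span of $V(x)$ has dimension $(T-1)D$.
\end{theorem}

The cycles span a space of dimension at most $(T-1)^2$. With three regressors, seven options, and ten periods, for instance, there are 162 linearly independent inequalities, of which the cycles supply at most 81. When \eqref{eq:threshold} holds, $D=T-1$, and we obtain the lower bound.

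\begin{theorem}[{\bfseries No Concave Improvement}]\label{thm:lower}
Under Assumption \textup{\ref{ass:error}}, $\Bconc=\Bcm$ in each of the following cases:

\textup{(a)} $T=2$, and $X$ has any distribution;

\textup{(b)} condition \eqref{eq:threshold} holds, and $X$ has a Lebesgue density on $\R^{dKT}$.
\end{theorem}

\noindent\textbf{Remark.} Part (b) needs some condition on the regressors. Appending zero coordinates to the regressors of Example 1 gives $\Bconc\ne\Bcm$ for any $d\ge2$. The proof uses only that $X$ is almost surely regular with no nontrivial redrawing. Also, the theorem is unchanged if validity is required only for errors that are independent of $(X,A)$, since every admissible law arises in that way.\hfill$\blacksquare$

\medskip
\noindent\textbf{Example 2 (Two Periods).} Delete period 2 from Example 1. By Theorem \ref{thm:lower}(a), $\Bconc$ is now the whole half-circle $\{b_1\ge0\}$. Yet $\beta$ is still point identified. To see this, use a special case of the inequalities of Pakes and Porter (2024): if the model holds with coefficient $b$, then
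\begin{equation}\label{eq:pp}
b'(x_s^k-x_t^k)<b'(x_s^l-x_t^l)\ \text{ for all } l\ne k
\quad\Longrightarrow\quad p_s^k(x)\le p_t^k(x).
\end{equation}
Indeed, any shock that makes $k$ optimal in period $s$ then makes it optimal in period $t$. If $b_2\ne0$ and $\tau$ is small, the premise holds with $(s,t)=(1,3)$ for option 1 or option 2, and the conclusion fails. Hence $\Bsharp=\{\beta\}$.

\subsection{Point Identification Below the Threshold}
The regressors in the two examples are degenerate. The next theorem produces both phenomena with continuous regressors, for all $(d,K,T)$. Fix a unit vector $\nu\in\R^d$ and $\gamma\in(0,1)$, and let
\[
\Gamma=\{b\in\R^d:\|b\|=1,\ \nu'b\ge\gamma\}.
\]
This spherical cap approaches a hemisphere as $\gamma\downarrow0$.

\begin{theorem}[{\bfseries The Threshold Is Exact}]\label{thm:example}
Let $\beta$ be a unit vector with $\nu'\beta=\gamma$. There is a population with coefficient $\beta$, standard logit errors, nonrandom fixed effects, and $X$ uniform on a bounded open set and exchangeable across periods, in which $\Bsharp=\{\beta\}$, $\Bcm=\Gamma$, and
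\[
\Bconc=\Bnew=\begin{cases}
\Gamma & \text{if } d\ge(T-1)(K+2)/K,\\
\{\beta\} & \text{if } d<(T-1)(K+2)/K.
\end{cases}
\]
\end{theorem}

Thus cyclic monotonicity exhausts the concave moment inequalities in every population whose regressors have a joint density if and only if \eqref{eq:threshold} holds.

\section{Estimation and Consistency}
The new inequalities fit into the estimation scheme of SSS. Let $\psi(x,p,b)$ be the largest of zero, the numbers $-g_c(x,p)'b$ over all cycles $c$, and
\[
\max_{s\ne t}\ \max_{(f,\alpha)\in W(x),\ \|\alpha\|_\infty\le1}\ \sum_{k}(p_s^k-p_t^k)\,b'f^k\ -\ S(x,p)'b .
\]
The inner maximum is a linear program. Given an i.i.d.\ sample and an estimator $\hat p$ of $p(\cdot)$, put $Q_n(b)=n^{-1}\sum_{i=1}^n\psi(X_i,\hat p(X_i),b)$. Let $\tilde\beta$ minimize $Q_n$ subject to $\|b\|_\infty=1$, and let $\hat\beta=\tilde\beta/\|\tilde\beta\|$. The criterion is convex, so, as in SSS, the computation consists of $2d$ convex programs.

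\begin{theorem}[Consistency]\label{thm:consistency}
Suppose that Assumption \textup{\ref{ass:error}} holds, $\Bnew=\{\beta\}$, $E\|X\|<\infty$, and $\hat p$ converges to $p$ in probability uniformly on the support of $X$. Then $\hat\beta\to_p\beta$.
\end{theorem}

\section{Conclusions}
With two periods, or with continuous regressors and $d\ge(T-1)(K+2)/K$, the inequalities of SSS cannot be improved within the class of concave moment inequalities. Below that threshold, other linear inequalities can make the difference between almost a hemisphere and a point.

The lower bound concerns the class in Definition \ref{def:valid}. It does not cover restrictions that are nonlinear in the choice probabilities, that use a known sign of a coefficient, or that rely on serial independence. Below the threshold, we have shown that \eqref{eq:new} helps in some populations, not in all. At regular $x$ these inequalities and the cycles span the same linear space as $V(x)$, but we do not claim that they generate it as a cone.

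\appendix
\section{Appendix: Proofs}
Below, $\iota_j$ is the $j$th unit vector of $\R^d$, and $\zeta$ is a standard normal vector in $\R^K$.

\begin{proof}[Proof of Lemma \textup{\ref{lem:linear}}]
(a) Let $\mu$ be a law on histories whose $T$ marginals are equal. Draw $\tilde Y\sim\mu$ independently of $\zeta$, and set
\[
\xi_t^k=\rho\,\big(1\{\tilde Y_t=k\}-1\{\tilde Y_t=0\}\big)+\zeta^k,\qquad k=1,\dots,K .
\]
This law is admissible. For each fixed $b$, $\Pr(Y=\tilde Y)\to1$ as $\rho\to\infty$. Hence
\begin{equation}\label{eq:mu}
\sum_y\mu(y)\,m(y,b)\ge0\qquad\text{for all } b\in\R^d .
\end{equation}
A concave function that is bounded below on $\R^d$ is constant. Take $\mu$ uniform. Then each $m(y,\cdot)$ equals a constant minus a sum of concave functions. It is therefore convex as well as concave, so $m(y,b)=m_0(y)+g(y)'b$.

Replacing $(b,\xi)$ by $(\sigma b,\sigma\xi)$ leaves $Y$ unchanged. Thus $E[m_0(Y)]+\sigma E[g(Y)]'b\ge0$ for all $\sigma>0$. Letting $\sigma\to0$ and $\sigma\to\infty$ proves (a).

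(b) For $g\in V(x)$, \eqref{eq:mu} gives $\sum_y\mu(y)g(y)=0$ for every law $\mu$ with equal marginals. Let $\eta$ be a signed measure that annihilates the functions $1\{y_t=k\}-1\{y_T=k\}$ for $t<T$ and $k\ge1$. The uniform law plus a small multiple of $\eta$ is, after normalization, a law with equal marginals. So $\eta$ annihilates $g$. Each coordinate of $g$ is therefore a linear combination of those functions, which is \eqref{eq:additive}. The representation is unique because $f_t^k$ is the value of $g$ at the history with $k$ in period $t$ and $0$ elsewhere.
\end{proof}

Write $z_{ts}^{kl}=(x_t^k-x_t^l)-(x_s^k-x_s^l)$. For each $t$, the $r$ vectors $z_{ts}^{kl}$, $s\ne t$, span $\col(Z^k-Z^l)$.

\begin{lemma}\label{lem:farkas}
Let $g\in V(x)$ have the representation \eqref{eq:additive}, and suppose that $Z^k-Z^l$ has rank $r$. Then, for each $t$, $f_t^k-f_t^l$ is a nonnegative combination of the vectors $z_{ts}^{kl}$, $s\ne t$.
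\end{lemma}

\begin{proof}
Take $b$ with $b'z_{ts}^{kl}>0$ for all $s\ne t$. Choose constants $a^k,a^l$ with
\[
\max_{s\ne t}b'(x_s^k-x_s^l)<a^l-a^k<b'(x_t^k-x_t^l).
\]
Choose the other $a^j$ very negative, and then subtract $a^0$ from all of them. With shock $a$ in every period, the agent strictly prefers $k$ in period $t$ and $l$ in all other periods. At this history $y$, \eqref{eq:additive} gives $g(y)=f_t^k-f_t^l$. Use the admissible shocks $\xi_u=a+\sigma\zeta$ and let $\sigma\downarrow0$, to get $b'(f_t^k-f_t^l)\ge0$. The vectors $z_{ts}^{kl}$, $s\neq t$, are linearly independent, so such $b$ are dense in $\{b:b'z_{ts}^{kl}\ge0\ \forall s\ne t\}$. Farkas' lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:iff}}]
Suppose that every redrawing is trivial, and let $g\in V(x)$. By Lemma \ref{lem:farkas}, each $f_t=(f_t^0,\dots,f_t^K)$ lies in $F(x)$. So there are numbers $w_{ts}$, not depending on $k$, with
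\[
f_t^k=\sum_{s\ne t}w_{ts}(x_t^k-x_s^k).
\]
Lemma \ref{lem:farkas} for the pair $(1,0)$ and linear independence give $w_{ts}\ge0$. The restriction $\sum_tf_t^1=0$ reads
\[
\sum_t\Big(\sum_{s\ne t}w_{ts}-\sum_{s\ne t}w_{st}\Big)x_t^1=0 .
\]
The coefficients sum to zero, and $x_1^1,\dots,x_T^1$ are affinely independent. So each coefficient vanishes: $w$ is a nonnegative flow on the periods with equal inflow and outflow at every period. Such a flow is a nonnegative combination of cycles. (Follow positive entries until a period repeats, subtract the largest possible multiple of that cycle, and iterate.) Since $g(y)=\sum_t\sum_{s\ne t}w_{ts}(x_t^{y_t}-x_s^{y_t})$, we get $g\in C(x)$.

Conversely, for $g\in C(x)$ every component $f_t$ in \eqref{eq:additive} is a trivial redrawing. If $f\in F(x)$ is nontrivial, the element of $V(x)$ given by Lemma \ref{lem:new} has a nontrivial component, and so is not in $C(x)$.
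\end{proof}

The space $W(x)$ is the kernel of a matrix whose entries are polynomials in $x$. Let $\mathcal X^*$ be the set on which this matrix has its largest rank. Its complement is a proper algebraic set, so $\mathcal X^*$ is open, dense, and of full measure. On $\mathcal X^*$, the orthogonal projection onto $W(x)$ is continuous in $x$. The regular points also form a set of full measure. The next proof uses a classical result.

\begin{proposition}[Nash-Williams (1964)]\label{prop:nw}
The edges of a loopless multigraph can be partitioned into $d$ forests if every nonempty set $U$ of vertices spans at most $d(|U|-1)$ edges.
\end{proposition}

\begin{proof}[Proof of Theorem \textup{\ref{thm:count}}]
We begin with the span of $V(x)$ at a regular $x$. If $d\le r$, then $F(x)=\R^{Kd}$. If $d>r$, Lemma \ref{lem:farkas} applies. In both cases each $g\in V(x)$ has $f_t\in F(x)$ for all $t$. Conversely, by Lemma \ref{lem:new} and $S(x,\cdot)\in V(x)$, the span contains $f^{y_t}-f^{y_T}$ for all $f\in F(x)$ and $t<T$. So the span has dimension $r\dim F(x)$.

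It remains to find $\dim F(x)$ when $d>r$. Put $N=\binom{K+1}{2}$. Then \eqref{eq:D} can be written as
\[
D=\max\{r,\ Kd-N(d-r)\}.
\]
At a regular $x$, the space $F(x)\subseteq\R^{Kd}$ is defined by $d-r$ linear equations for each of the $N$ pairs, and it contains the $r$-dimensional space of trivial redrawings. So $\dim F(x)\ge D$. Also, $f$ determines $\alpha$, so $\dim W(x)=\dim F(x)$. It therefore suffices to find one regular $x$ with $\dim F(x)\le D$, for then $\dim W=D$ throughout $\mathcal X^*$.

\emph{Step 1: a sparse multigraph.} This step is a standard argument; compare Lee and Streinu (2008, Theorems 2 and 5). Let $h(u)=d(u-1)-r$. For a loopless multigraph on $\{0,\dots,K\}$, let $n(U)$ be the number of edges inside $U$. Call the multigraph sparse if $n(U)\le h(|U|)$ whenever $|U|\ge2$, and call such a $U$ tight if equality holds. Let $\mathcal E$ be a maximal sparse multigraph. We claim that it has $Kd-D$ edges.

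Sparsity for pairs and for the full vertex set gives $|\mathcal E|\le\min\{N(d-r),\,Kd-r\}=Kd-D$. By maximality, each pair of vertices lies in a tight set. If two tight sets $U,U'$ share at least two vertices, then
\[
n(U\cup U')\ge n(U)+n(U')-n(U\cap U')\ge h(|U|)+h(|U'|)-h(|U\cap U'|)=h(|U\cup U'|),
\]
so their union is tight. Hence each pair lies in exactly one of the maximal tight sets $U_1,U_2,\dots$. Put $\omega=(Kd-D)/N>0$. The convex function $u\mapsto\omega u(u-1)/2-h(u)$ is nonpositive at $u=2$ and at $u=K+1$, and so also between them. Therefore
\[
|\mathcal E|=\sum_jh(|U_j|)\ge\omega\sum_j\binom{|U_j|}{2}=\omega N=Kd-D .
\]

\emph{Step 2: independent equations.} To an edge $e$ joining $k<l$ and a vector $\theta_e\in\R^d$, associate the functional $f\mapsto\theta_e'(f^k-f^l)$ on $\R^{Kd}$. Fix a pair $\{k_0,l_0\}$ and add $r$ more edges joining it to $\mathcal E$. By Proposition \ref{prop:nw}, the enlarged multigraph is a union of $d$ forests. If $\theta_e=\iota_j$ on the $j$th forest, its functionals are linearly independent. Hence they are independent for almost every choice of the vectors.

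By Fubini's theorem, we can fix $(\theta_e)_{e\in\mathcal E}$ so that, for every pair $\{k_0,l_0\}$, independence holds for some choice of vectors on the added edges. Let $\mathcal N$ be the common kernel of the functionals of $\mathcal E$. Then $\dim\mathcal N=D$. For each pair, the $r$ added functionals are independent on $\mathcal N$. So the map $f\mapsto f^{k_0}-f^{l_0}$ has rank at least $r$ on $\mathcal N$.

\emph{Step 3: the regressors.} Set $x_T=0$, and choose $x_1,\dots,x_r$ in $\mathcal N$. By Step 2, for almost every such choice all the matrices $Z^k-Z^l$, $k\ne l$, have rank $r$. So $x$ is regular. If $e\in\mathcal E$ joins $k$ and $l$, then $\theta_e$ is orthogonal to $\col(Z^k-Z^l)$. Hence $F(x)\subseteq\mathcal N$, and $\dim F(x)\le D$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:lower}}]
By Lemma \ref{lem:linear}(a), it suffices to show that, for almost every value $x$ of $X$ and every $g\in V(x)$, the vector $E[g(Y)\mid X=x]$ is a nonnegative combination of the vectors $g_c(x,p(x))$.

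(b) Condition \eqref{eq:threshold} gives $d>r$ and $D=r$. By Theorem \ref{thm:count}, $X$ is almost surely regular and has only trivial redrawings. Theorem \ref{thm:iff} then gives $V(X)=C(X)$.

(a) Put $z^k=x_1^k-x_2^k$. The only cycle has $g_c(x,y)=z^{y_1}-z^{y_2}$, and \eqref{eq:additive} reads $g(y)=f^{y_1}-f^{y_2}$. By Lemma \ref{lem:farkas},
\begin{equation}\label{eq:parallel}
f^k-f^l=w^{kl}(z^k-z^l)\ \text{ for some } w^{kl}\ge0,\qquad\text{whenever } z^k\ne z^l .
\end{equation}

Suppose first that three of the points $z^0,\dots,z^K$ are not collinear. Summing \eqref{eq:parallel} around this triangle shows that its three weights have a common value $w$. So $f^j-wz^j$ takes a common value $\bar f$ at its three vertices. For any other $k$, the vector $f^k-wz^k-\bar f$ is a multiple of $z^k-z^j$ for each vertex $j$ with $z^j\ne z^k$. These differences are not all parallel, so the vector is zero. Taking $k=0$ gives $\bar f=0$. Thus $g=w\,g_c(x,\cdot)$.

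Suppose next that all the $z^k$ lie on a line. By \eqref{eq:additive}, both expectations can be computed by giving the agent the same shock in the two periods. Then, almost surely, either $y_1=y_2$ or $\beta'(z^{y_1}-z^{y_2})>0$. In the first case $g(y)=g_c(x,y)=0$. In the second, $g_c(x,y)$ lies on a fixed open ray from the origin, and by \eqref{eq:parallel} $g(y)$ lies on its closure. So the mean of $g$ is a nonnegative multiple of the mean of $g_c$.
\end{proof}

We prove Theorem \ref{thm:example} by constructing one value of the regressors for a linearized logit model, and then applying linear maps to it. For a strictly positive probability vector $\pi=(\pi^0,\dots,\pi^K)$, define
\[
\dot p_t^k(x)=\pi^k\Big(\iota_1'x_t^k-\sum_{l=0}^K\pi^l\,\iota_1'x_t^l\Big).
\]
This is the derivative at $\tau=0$ of the logit probabilities proportional to $\pi^k\exp(\tau\iota_1'x_t^k)$.

\begin{lemma}\label{lem:cell}
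There exist $\pi$, $x^*$, and $b^*$ such that, with $\dot p=\dot p(x^*)$, the following hold.

\textup{(i)} For every cycle $c$, $g_c(x^*,\dot p)'\iota_1>0$ and $g_c(x^*,\dot p)'b^*>0$.

\textup{(ii)} If \eqref{eq:threshold} holds, then $\dot p_1^K>\dot p_T^K$, and $(x_1^{*K}-x_T^{*K})'b^*<(x_1^{*l}-x_T^{*l})'b^*$ for all $l<K$.

\textup{(iii)} If \eqref{eq:threshold} fails, then $x^*\in\mathcal X^*$, and some $(f,\alpha)\in W(x^*)$ satisfies
\[
\sum_k(\dot p_1^k-\dot p_T^k)\,(f^k)'b^*>\|\alpha\|_\infty\,S(x^*,\dot p)'b^* .
\]
\end{lemma}

\begin{proof}
We work with arrays $x$ such that $x_T=0$ and $\iota_1'x_t^k=k(T-t)$. For $q\in\R^K$, write $Z(q)=\sum_{k=1}^Kq_kZ^k$ and $f(q)=\sum_{k=1}^Kq_kf^k$. Given $q$ with positive entries, set
\[
\pi^k=\frac{\kappa q_k}{k-1/2}\quad(k\ge1),\qquad \pi^0=2\kappa\sum_{k=1}^Kq_k,
\]
where $\kappa>0$ makes the entries sum to one. Then $\sum_kk\pi^k=1/2$, so $\dot p_t^k(x)=\kappa(T-t)q_k$ for $k\ge1$. It follows that, for every cycle $c$,
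\begin{equation}\label{eq:rankone}
g_c(x,\dot p(x))\in\col Z(q),\qquad
g_c(x,\dot p(x))'\iota_1=\frac{\kappa}{2}\Big(\sum_kkq_k\Big)\sum_{j=1}^M(t_j-t_{j+1})^2>0 .
\end{equation}
Also, $\sum_k(\dot p_1^k(x)-\dot p_T^k(x))f^k=\kappa r f(q)$.

In each case below we find $x$, $q$, and $b^\circ$ with $Z(q)'b^\circ=0$. By \eqref{eq:rankone}, every $g_c$, and hence $S$, is then orthogonal to $b^\circ$. So (i) holds at $x$ with $b^*=b^\circ+\eta\iota_1$, for any $\eta>0$. For small $\eta$, the strict inequalities in (ii) or (iii) hold at $b^*$ if they hold at $b^\circ$. For (iii), this requires only that $f(q)'b^\circ>0$.

\emph{Case 1: \eqref{eq:threshold} holds, or $d\le r$.} Take $q=(1,\dots,1)$ and $b^\circ=\iota_2$. Let $w^k=k$ for $k<K$, and $w^K=-K(K-1)/2$. These numbers are distinct and sum to zero. Set
\[
\iota_2'x_t^k=w^k(T-t)^2,\qquad \iota_j'x_t^k=k(T-t)^j\quad(j\ge3),
\]
and $x^*=x$. The second row of $Z(q)$ vanishes, as required. The inequalities in (ii) hold at $b^\circ$ because $\dot p_1^K-\dot p_T^K=\kappa r>0$ and $w^K<w^l$ for $l<K$.

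If $d\le r$, then each $Z^k-Z^l$, $k\ne l$, is the matrix $((T-t)^j)_{j\le d,\,t\le r}$ with its rows multiplied by nonzero numbers. It has rank $d$ by the Vandermonde determinant. The equations \eqref{eq:redraw} are then linearly independent, so $x\in\mathcal X^*$, and every $f$ is a redrawing. Taking $f^k=\iota_2$ for $k\ge1$ gives $f(q)'b^\circ=K>0$, and so (iii).

\emph{Case 2: \eqref{eq:threshold} fails and $d>r$.} Now $D>r$. The first row of $Z^k$ is $k\,(r,r-1,\dots,1)$, and we are free to choose the other rows. Let $\Delta_1(q)$ and $\Delta_2(q)$ be the minors of $Z(q)$ formed from rows $1,\dots,r$ and rows $2,\dots,r+1$. We first choose the free rows so that $x$ is regular and these two homogeneous polynomials are nonzero and have no common factor.

Restrict both to $q_3=\dots=q_K=0$. The resultant of the two binary forms of degree $r$ is a polynomial in the free entries. It is not identically zero. Indeed, let $P$ be an invertible $r\times r$ matrix with first row $(r,\dots,1)$, and let the first $r+1$ rows of $Z^1$ and $Z^2$ be
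\[
\begin{pmatrix}I_r\\0\end{pmatrix}P
\qquad\text{and}\qquad
\left[2\begin{pmatrix}I_r\\0\end{pmatrix}+\begin{pmatrix}0\\I_r\end{pmatrix}\right]P .
\]
The two forms are then $(q_1+2q_2)^r\det P$ and $q_2^r\det P$, which are coprime. So the resultant is nonzero for almost every choice of the free entries. Almost every choice is also regular, because there are at least $r$ free rows. Fix a choice with both properties. A nonconstant common factor of $\Delta_1$ and $\Delta_2$ would be homogeneous, and would restrict to a nonconstant common factor of the two binary forms. So there is none.

Next, take $x^{(n)}\in\mathcal X^*$ with $x^{(n)}\to x$. Along a subsequence, orthonormal bases of the $D$-dimensional spaces $W(x^{(n)})$ converge. Their limits span a $D$-dimensional subspace of $W(x)$. Since $f$ determines $\alpha$ at $x$ and $D>r$, this subspace contains a pair $(f,\alpha)$ with $f$ nontrivial. By construction, $(f,\alpha)$ is a limit of pairs $(f^{(n)},\alpha^{(n)})\in W(x^{(n)})$.

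We claim that $f(q)\notin\col Z(q)$ for some positive $q$. Otherwise, on the nonempty open set of positive $q$ with $\Delta_1(q)\Delta_2(q)\ne0$, we have $f(q)=Z(q)\lambda(q)$ for a unique $\lambda(q)$. By Cramer's rule, $\lambda=\Lambda_1/\Delta_1=\Lambda_2/\Delta_2$, where the entries of $\Lambda_1$ and $\Lambda_2$ are polynomials of degree at most $r$. Thus $\Delta_2\Lambda_1=\Delta_1\Lambda_2$ as polynomials. By coprimality, $\Delta_1$ divides each entry of $\Lambda_1$. Since $\Delta_1$ has degree $r$, $\lambda$ is constant. Then $f^k=Z^k\lambda$ for all $k$, so $f$ is trivial, a contradiction.

For this $q$, choose $b^\circ$ orthogonal to $\col Z(q)$ with $f(q)'b^\circ>0$. The strict inequalities in (i) and (iii) hold at $(x,f,\alpha)$ for small $\eta$. With $\pi$ and $b^*$ held fixed, they also hold at $(x^{(n)},f^{(n)},\alpha^{(n)})$ for large $n$. Take $x^*=x^{(n)}$.
\end{proof}

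\begin{proof}[Proof of Theorem \textup{\ref{thm:example}}]
Take $\pi$, $x^*$, $b^*$, and $\dot p$ from Lemma \ref{lem:cell}. Let $A^k=\log(\pi^k/\pi^0)$, so that $p_t^k(x)$ is proportional to $\pi^k\exp(\beta'x_t^k)$. Let $X$ be uniform on
\[
\Omega=\{x\in\R^{dKT}:\ \|x\|<1,\ \ g_c(x,p(x))'b>0\text{ for all cycles } c \text{ and all } b\in\Gamma\}.
\]
This set is bounded and invariant under permutations of the periods. It is open because $\Gamma$ is compact, and Step 2 shows that it is nonempty. By construction, $\Gamma\subseteq\Bcm$.

\emph{Step 1: linear images of $x^*$.} Let $O=\{b:g_c(x^*,\dot p)'b>0\text{ for all }c\}$. This is an open convex cone that contains $\iota_1$ and $b^*$. Suppose that a $d\times d$ matrix $L$ satisfies
\begin{equation}\label{eq:L}
L\beta=\iota_1,\qquad L\Gamma\subset O .
\end{equation}
For $\tau>0$, let $x(\tau)$ have entries $\tau L'x_t^{*k}$. Then $p_t(x(\tau))=\pi+\tau\dot p_t+o(\tau)$. Hence, uniformly over unit vectors $b$,
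\begin{equation}\label{eq:expand}
\tau^{-2}g_c\big(x(\tau),p(x(\tau))\big)'b\ \longrightarrow\ g_c(x^*,\dot p)'Lb\qquad\text{as }\tau\downarrow0 .
\end{equation}
So $x(\tau)\in\Omega$ for all small $\tau$.

\emph{Step 2: $\Bcm=\Gamma$.} Let $b_0\notin\Gamma$ be a unit vector. Choose $\gamma_0$ with $\max(0,\nu'b_0)<\gamma_0<\gamma$. The linear function $\ell(b)=\nu'b-\gamma_0b_0'b$ is positive on $\Gamma$ and negative at $b_0$. The map $Lb=\ell(b)\iota_1/\ell(\beta)$ satisfies \eqref{eq:L}, and $Lb_0$ is a negative multiple of $\iota_1$. By \eqref{eq:expand}, $b_0$ violates \eqref{eq:cm} at $x(\tau)\in\Omega$ for small $\tau$. It then does so on a neighborhood of $x(\tau)$, which has positive probability. Thus $b_0\notin\Bcm$.

\emph{Step 3: excluding $\Gamma\setminus\{\beta\}$.} Let $b_0\in\Gamma\setminus\{\beta\}$. The function $\nu'b-\gamma\beta'b$ is nonnegative on $\Gamma$, and vanishes there only at $\beta$. So, for every $\rho>0$, the map
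\[
Lb=\gamma^{-1}(\nu'b)\,\iota_1+\rho\,(\nu'b-\gamma\beta'b)\,b^*
\]
satisfies \eqref{eq:L}. As $\rho\to\infty$, $Lb_0/\rho$ tends to a positive multiple of $b^*$. Fix $\rho$ so large that the applicable part, (ii) or (iii), of Lemma \ref{lem:cell} holds with $Lb_0$ in place of $b^*$. Invertible matrices are dense in $\{L:L\beta=\iota_1\}$, and the other requirements on $L$ are open. We may therefore take $L$ to be invertible.

Suppose that \eqref{eq:threshold} holds. By (ii), for small $\tau$, $b_0$ violates \eqref{eq:pp} at $x(\tau)$, with $(s,t,k)=(1,T,K)$. The violation is strict, so it persists on a neighborhood of $x(\tau)$. Hence $b_0\notin\Bsharp$, and so $\Bsharp=\{\beta\}$. Theorem \ref{thm:lower}(b) gives $\Bconc=\Bnew=\Gamma$.

Suppose that \eqref{eq:threshold} fails. The map $(f,\alpha)\mapsto((\tau L'f^k)_k,\alpha)$ is a linear bijection from $W(x^*)$ onto $W(x(\tau))$, so $x(\tau)\in\mathcal X^*$. Apply this map to the pair in (iii). By the expansion in Step 1, $b_0$ strictly violates the resulting inequality \eqref{eq:new} at $x(\tau)$ for small $\tau$, with $(s,t)=(1,T)$. For $x$ near $x(\tau)$, project this pair onto $W(x)$. The projection is continuous on the open set $\mathcal X^*$, so $b_0$ violates \eqref{eq:new} on a neighborhood of $x(\tau)$. Hence $b_0\notin\Bnew$, and so $\Bsharp=\Bconc=\Bnew=\{\beta\}$.
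\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:consistency}}]
If $(f,\alpha)\in W(x)$ and $\|\alpha\|_\infty\le1$, then \eqref{eq:redraw} gives $\|f^k\|\le T\|x\|$. This constraint set has a closed graph in $x$, so $\psi$ is upper semicontinuous and hence measurable. Moreover, for $(p,b)$ and $(\bar p,\bar b)$ in a bounded set, there is a constant $C$ such that
\[
0\le\psi(x,p,b)\le C\|x\|,\qquad
|\psi(x,p,b)-\psi(x,\bar p,\bar b)|\le C\|x\|\,(\|p-\bar p\|+\|b-\bar b\|).
\]
The law of large numbers on a finite net and the uniform consistency of $\hat p$ show that $Q_n(b)\to_pQ(b)=E[\psi(X,p(X),b)]$ uniformly on $\{\|b\|_\infty=1\}$. On this compact set, $Q$ is continuous and nonnegative, and $Q(b)=0$ exactly when $b/\|b\|\in\Bnew$. Hence $\tilde\beta\to_p\beta/\|\beta\|_\infty$, and so $\hat\beta\to_p\beta$.
\end{proof}

\end{document}
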